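# The Price of Discovering the Budget in Kernel Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A budgeted kernel learner stores few examples, but its budget has to be chosen. We ask whether the learner can discover the budget from the data. We study learners that make one pass over $T$ i.i.d. examples, access them only through kernel evaluations, and must minimize a regularized objective to accuracy $\varepsilon\ge 1/T$ on every problem with a bounded kernel. The regularization parameter $\lambda$ is fixed. Storing $O(1/\varepsilon)$ examples always suffices.

For the Hinge (with $\lambda<1$), L1 and insensitive losses, we prove that $\varepsilon^{-1+o(1)}$ examples must be stored **even on a problem whose optimum has at most one support vector**. This holds for every $T$ polynomial in $1/\varepsilon$. In particular, the rate $O(1/T)$ forces $T^{1-o(1)}$ stored examples on such a problem.

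For smooth losses the budget can be discovered. Our algorithm matches the budget at which any given method finds a good dictionary from a logarithmic fraction of the stream, and stores only $\tilde O(1+1/(\varepsilon\sqrt T))$ extra examples. For the Logistic and L2 losses this overhead is optimal up to logarithms.

## 1 Introduction

Kernel stochastic gradient descent (SGD) converges at rate $O(1/T)$ on a regularized objective, and it may add a support vector at every step. Budgeted SGD [20] caps the number of support vectors at $B$. A small cap can leave an error that more data does not remove, while a large cap wastes memory when the solution is simple.

Le, Nguyen, Nguyen and Phung [17] proposed to let the data determine the model size while keeping the rate $O(1/T)$, for the Hinge, Logistic, L2, L1 and insensitive losses. Their algorithm performs budget maintenance with probability $\min(\beta/t,1)$. For fixed $\beta$ it removes at most $\beta(1+\log T)$ support vectors in expectation. Its model therefore remains linear in $T$ whenever a constant fraction of the gradients are nonzero.

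Some problems have no sparse solution, so linear size cannot always be avoided. The goal of [17] suggests a different question: *can a learner that is accurate on every problem be small on the problems that allow it?*

We answer this question for all five losses, for learners that see their inputs only through the kernel. The table shows how many examples must be stored, in the worst case, beyond the budget that would suffice in hindsight.

| Loss | Rate $\varepsilon\asymp 1/T$ | $T=\varepsilon^{-2}$ examples |
|---|---|---|
| Logistic, L2 | $\tilde\Theta(\sqrt T)$ | at most $\mathrm{polylog}(1/\varepsilon)$ |
| Hinge ($\lambda<1$), L1, insensitive | $T^{1-o(1)}$ | $\varepsilon^{-1+o(1)}$ |

The second row is the main result (cf. Thm. 1). For these losses, a problem with one support vector can demand almost as much memory as the hardest problem. The bound allows unlimited computation and unlimited storage of numbers, and it persists for every polynomial sample size. The first row (cf. Thm. 5 and 7) shows that the obstruction comes from the kink in the loss.

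## 2 Related Work

We review three lines of work and credit the ideas used in our proofs.

*Controlling the model size.* Forgetron [9] and Budgeted SGD [20] take the budget as an input. Projectron [19] and POLK [15] grow the model according to an approximation threshold. Leverage-score methods [4, 10] bound its size by an effective dimension, which depends on the inputs and not on the sparsity of the solution. Thm. 5 competes with a budget that may depend on the labels. Thm. 1 excludes such a guarantee for kinked losses.

*Lower bounds.* The worst-case sparsity of kernel classifiers is studied in [7, 9], and the number of kernel evaluations in [5, 14]. Cesa-Bianchi, Mansour and Shamir [5] already identified kinks as a source of hardness. These results concern the hardest problem in a class, whereas ours concern the memory used on a problem with a trivial solution. Bounds on memory in bits are known for learning sparse classifiers [3] and for distribution testing [11]. We know of no earlier bound on the cost of adapting a support vector budget.

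*Techniques.* Our hard instance is a chain, as in lower bounds for first-order methods [18]. The recursion over scales, and the shape of the resulting trade-off, resemble the time–space bounds for connectivity in [12]. We also use the rectangle property of protocols [2], together with the doubling argument that turns total variation mixing into pointwise mixing [1]. The algorithm for smooth losses combines randomly pivoted Cholesky sampling [6, 13] with a block statistic from kernel two-sample testing [21].

## 3 Problem Settings

Let $K$ be a kernel with $K(x,x)\le1$ and feature map $\Phi$ into a separable Hilbert space $\mathcal H$. We minimize

$$f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\mathbb E\,l(\langle \mathbf w,\Phi(x)\rangle,y).\tag{1}$$

Write $\mathbf w^*$ for the minimizer and $\Delta(\mathbf w)=f(\mathbf w)-f(\mathbf w^*)$. Constants may depend on the loss and on $\lambda$, and on nothing else. We consider two families of losses.

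- **Kinked losses.** These are the Hinge loss $(1-yz)_+$, with $y=\pm1$ and $0<\lambda<1$, and the losses $(|z-y|-\rho)_+$, with $|y|\le1+\rho$ and any $\lambda>0$. The latter are L1 when $\rho=0$ and insensitive when $\rho>0$.
- **Smooth losses.** Here $l(\cdot,y)$ is convex and nonnegative, its derivative is $\Lambda$-Lipschitz, and $l(0,y)$ is bounded. Examples are Logistic, and L2 with $|y|\le1$.

A *learner* reads $T$ i.i.d. examples and maintains a set $S_t$ of stored indices, with $S_0=\emptyset$. In round $t$ it receives $y_t$, $K(x_t,x_t)$ and $K(x_t,x_s)$ for $s\in S_{t-1}$. It then chooses $S_t\subseteq S_{t-1}\cup\{t\}$. Finally it outputs a vector $\hat{\mathbf w}$ in the span of $\{\Phi(x_s):s\in S_T\}$. Its *memory* is $M=\max_t|S_t|$.

The learner may be randomized and may remember every number it has seen. It is *$\varepsilon$-accurate* if $\mathbb E\,\Delta(\hat{\mathbf w})\le\varepsilon$ for every kernel and distribution as above. This model includes the removal and projection strategies of [17, 20]. It excludes merging and random features, which use the coordinates of the inputs.

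For a closed subspace $V$, let $\mathbf w_V$ minimize $f$ over $V$, and put $\Delta_V=\Delta(\mathbf w_V)$. Every $\mathbf w_V$ lies in the ball of radius $(2\sup_y l(0,y)/\lambda)^{1/2}$, on which the loss derivatives are bounded by a constant.

Let $\mathrm{SGD}(V,n)$ denote $n$ steps of projected SGD on the intersection of $V$ with this ball, with step sizes $2/(\lambda(t+1))$ and averaging weights proportional to $t$. By [16], if the stochastic subgradients have second moment at most $G_0^2$, its expected suboptimality is at most $2G_0^2/(\lambda(n+1))$. With strong convexity this gives

$$\mathbb E[f(\hat{\mathbf w})-f(\mathbf w_V)]+\mathbb E\|\hat{\mathbf w}-\mathbf w_V\|^2=O(1/n).\tag{2}$$

Taking $V=\mathcal H$ shows that $O(1/\varepsilon)$ examples and memory $O(1/\varepsilon)$ always suffice.

## 4 Budget Discovery for Kinked Losses

The following theorem shows that this baseline can hardly be improved, even when the solution is as sparse as possible. All proofs are in the supplementary material.

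**Theorem 1.** *Fix a kinked loss and $\lambda$. For all sufficiently large $T$ and all $\varepsilon\in[1/T,1]$, there is a distribution $\mathbb P$ on the unit ball of a Euclidean space, with the linear kernel, such that:*

1. *$\mathbf w^*$ is a multiple of a single input that has probability at least $1/2$. For the L1 and insensitive losses, $\mathbf w^*=0$.*
2. *Under $\mathbb P$, every $\varepsilon$-accurate learner satisfies, with probability at least $3/4$,*
$$M\ge\Big\lfloor \varepsilon^{-1}\exp\big(-11\sqrt{\log T\,\log\log T}\big)\Big\rfloor .$$

**Corollary 2.** *For a kinked loss, a learner with rate $O(1/T)$ on all problems stores $T^{1-o(1)}$ examples, with probability at least $3/4$, on a problem whose optimum has at most one support vector. More generally, the bound of Thm. 1 is $\varepsilon^{-1+o(1)}$ whenever $\log T\log\log T=o(\log^2(1/\varepsilon))$. This includes every $T$ polynomial in $1/\varepsilon$.*

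*Remark* 3. Under $\mathbb P$, the first $B$ examples span the optimum with probability at least $1-2^{-B}$. The difficulty is to know that they do. Below the stated memory, a learner cannot distinguish $\mathbb P$ from a problem on which the same predictor is more than $\varepsilon$ suboptimal. The distribution depends on $T$ and $\varepsilon$, but not on the learner.

*Remark* 4. At a kink, optimality means that the subgradients of different examples can be chosen to cancel. In our instance this cancellation runs along a chain of high-dimensional blocks, and it succeeds or fails according to one sign at the far end. The proof shows that a learner with small memory cannot carry a direction from one end to the other.

## 5 Budget Discovery for Smooth Losses

For a smooth loss, the norm of the gradient certifies accuracy. Alg. 1 estimates this norm outside a candidate subspace. A small pilot dictionary first removes the directions that would make the estimate noisy.

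Set

$$J=\lceil\log_2(2/\varepsilon)\rceil,\qquad n=\lfloor T/(12J)\rfloor,\qquad t_0=J^4+\lceil J/(\varepsilon\sqrt T)\rceil .$$

For each $B$, let $\mathcal A_B$ be any learner with memory at most $B$ that reads $n$ examples, and let $\mathcal D_B$ be its final dictionary. For instance, $\mathcal A_B$ may be Budgeted SGD with projection, or it may keep the first $B$ examples.

---

**Algorithm 1** Budget discovery. Each step uses fresh examples.

1. Read $2t_0$ examples. Keep each with probability equal to the squared distance of its feature vector from the span of those already kept. Call the kept set the pilot, and let $b$ be its size.
2. **For** $B=1,2,4,\dots,2^{J-1}$:
   - Run $\mathcal A_B$. Let $V$ be the span of the pilot and $\mathcal D_B$.
   - Compute $\tilde{\mathbf w}=\mathrm{SGD}(V,n)$, and define $\xi(x,y)=l'(\langle\tilde{\mathbf w},\Phi(x)\rangle,y)\,P_{V^\perp}\Phi(x)$.
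   - Read $\lfloor n/(2b+2)\rfloor$ blocks of $2b+2$ examples. In each block, take the inner product of the means of $\xi$ over its two halves. Let $U$ be the average over the blocks.
   - **If** $U\le10(\lambda+\Lambda)\varepsilon$, **output** $\mathrm{SGD}(V,\lceil T/4\rceil)$ and stop. Otherwise discard $\mathcal D_B$.
3. **Output** $\mathrm{SGD}(\mathcal H,\lceil1/(4\varepsilon)\rceil)$.

---

Every step can be computed from kernel values. Only the first half of the current block has to be stored.

**Theorem 5.** *Fix a smooth loss and $\lambda$. Let $T$ be sufficiently large and $1/T\le\varepsilon\le1/2$. Put $\Sigma=\mathbb E[\Phi(x)\otimes\Phi(x)]$. For every kernel, distribution and family $(\mathcal A_B)$, Alg. 1 satisfies:*

1. *$\mathbb E\,\Delta(\hat{\mathbf w})=O(\varepsilon)$.*
2. *$b\le2t_0$ and $\mathbb E\,b\le\log_2\det(I+4t_0\Sigma)$.*
3. *For every $B\in\{1,2,4,\dots,2^{J-1}\}$,*
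$$\mathbb P(M>B+2b+1)\le\mathbb P(\Delta_{\operatorname{span}\mathcal D_B}>\varepsilon)+O(1/J).$$

*Remark* 6. The overhead is $O(\sqrt T\log T)$ when $\varepsilon=1/T$, and $O(\log^4(1/\varepsilon))$ when $T\ge\varepsilon^{-2}$. If the eigenvalues of $\Sigma$ are of order $i^{-\alpha}$ with $\alpha>1$, the expected overhead at $\varepsilon=1/T$ is $\tilde O(T^{1/(2\alpha)})$. Up to logarithms, this is the square root of the effective dimension at level $1/T$. The comparator $\mathcal A_B$ reads only $n$ examples, but only its span has to be good.

**Theorem 7.** *Fix the Logistic or L2 loss and $\lambda>0$. There is $c>0$ such that, for all sufficiently large $T$ and all $\varepsilon\in[1/T,1]$, some distribution with $\mathbf w^*=0$ has the following property. Under it, every $\varepsilon$-accurate learner satisfies, with probability at least $3/4$,*
$$M\ge\big\lfloor c/(\varepsilon\sqrt{T\log T})\big\rfloor .$$

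*Remark* 8. The worst-case overhead for these two losses is thus $\tilde\Theta(1+1/(\varepsilon\sqrt T))$, where the tilde hides powers of $\log(1/\varepsilon)$.

## 6 Conclusion

For one-pass learners with kernel access, the loss determines whether the budget can be discovered. For the Logistic and L2 losses, discovery costs about $\sqrt T$ stored examples at the rate $O(1/T)$, and almost nothing once $T\ge\varepsilon^{-2}$. For kinked losses it can cost nearly the worst-case budget, at every polynomial sample size. We leave open the exact subpolynomial factor in Thm. 1 and the power of learners that use input coordinates.

# Supplementary Material

## A Auxiliary Lemmas

We write TV for total variation distance and $H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le\sqrt2H$. In Sec. A and B, $c$ and $C$ are absolute positive constants.

**Lemma 9.** *Let $g_1,\dots,g_{T^2}$ be independent $N(0,I_n)$ vectors, with $T\ge2$ and $n\ge Cd\log T$. With probability at least $1-e^{-cn}$, every set of at most $d$ of the vectors $g_t/\sqrt n$ has Gram matrix within $1/20$ of the identity in operator norm.*

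*Proof.* The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ [8]. Take $s=\sqrt n/100$ and a union bound over at most $T^{2d}$ sets. ∎

Projecting some of these vectors orthogonally to the others preserves the conclusion. Indeed, the new Gram matrix is a Schur complement, whose inverse is a principal submatrix of the original inverse.

**Lemma 10.** *Let $\zeta$ be the first $d$ coordinates of a uniform unit vector in $\mathbb R^n$, with $n\ge20$ and $d\le n/2$. If $G,G'\succeq I/2$, then*
$$H^2\big(a+G^{1/2}\zeta,\ a'+G'^{1/2}\zeta\big)\le n\|a-a'\|^2+\|G-G'\|_F^2 .$$

*Proof.* Put $q=n-d$. The density of $\zeta$ is proportional to $(1-\|\zeta\|^2)_+^{(q-2)/2}$. Interpolate $(a_s,G_s)$ linearly for $s\in[0,1]$. The square root of the resulting density is continuously differentiable in $s$.

Let $v=G_s^{-1/2}(a'-a)$ and $E=G_s^{-1/2}(G'-G)G_s^{-1/2}$. The score is

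$$-\frac{\operatorname{tr}E}2+\frac{q-2}2\cdot\frac{\zeta^\top E\zeta+2v^\top\zeta}{1-\|\zeta\|^2}.$$

Write $\zeta=\gamma/\sqrt{\|\gamma\|^2+\chi}$, with independent $\gamma\sim N(0,I_d)$ and $\chi\sim\chi_q^2$. We have $\mathbb E\chi^{-1}=1/(q-2)$ and $\mathbb E\chi^{-2}=1/((q-2)(q-4))$. The Fisher information is therefore

$$\frac{(q-2)\|E\|_F^2+(\operatorname{tr}E)^2}{2(q-4)}+\frac{(q-2)(n-2)}{q-4}\|v\|^2\le3\Big(\tfrac12\|E\|_F^2+n\|v\|^2\Big).$$

Here we used $(\operatorname{tr}E)^2\le d\|E\|_F^2$ and $n-2\le3(q-4)$. Since $G_s\succeq I/2$, the right side is at most $6(n\|a-a'\|^2+\|G-G'\|_F^2)$. Finally, $H^2$ is at most one eighth of the largest Fisher information along the path. ∎

**Lemma 11.** *Let $U_1,\dots,U_k\subset\mathbb R^n$, with $n\ge1000$ and $k\ge3$, be subspaces of dimension at most $n/1000$ with $\|P_{U_{i+1}}P_{U_i}\|\le1/8$. Let $O_i$ be independent Haar orthogonal maps fixing $U_i$ pointwise. For every unit vector $x$, the law of $O_k\cdots O_1x$ is within total variation distance*
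$$32\sqrt n\,4^{-k}+ke^{-cn}$$
*of the uniform law on the sphere.*

*Proof.* Put $x_i=O_i\cdots O_1x$ and $y_i=P_{U_i}x_{i-1}$, with $x_0=x$. We can write $x_i=y_i+\sqrt{1-\|y_i\|^2}\,\xi_i$, where the $\xi_i$ are independent uniform unit vectors in $U_i^\perp$. Hence

$$y_{i+1}=P_{U_{i+1}}y_i+\sqrt{1-\|y_i\|^2}\,P_{U_{i+1}}\xi_i .$$

Run a second copy from another unit vector, using the same $\xi_1,\dots,\xi_{k-2}$. By concentration on the sphere, all these satisfy $\|P_{U_{i+1}}\xi_i\|\le1/8$, except with probability $ke^{-cn}$.

On this event, $\|y_i\|,\|y_i'\|\le1/4$ for $2\le i\le k-1$. The map $y\mapsto\sqrt{1-\|y\|^2}$ is 1-Lipschitz on that ball. So from $i=2$ onward, each step divides $\|y_i-y_i'\|$ by at least 4, and

$$\delta:=\|y_{k-1}-y'_{k-1}\|\le32\cdot4^{-k}.$$

Given $y_{k-1}$, the vector $y_k$ has the form in Lemma 10. Its center is $P_{U_k}y_{k-1}$ and its matrix is $(1-\|y_{k-1}\|^2)G$, where $G$ is the compression of $P_{U_{k-1}^\perp}$ to $U_k$. Since $\frac{63}{64}I\preceq G\preceq I$, the two conditional laws satisfy $H^2\le n\delta^2/2$, and thus $\mathrm{TV}\le\sqrt n\,\delta$.

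Both copies generate $x_k$ from $y_k$ in the same way. To finish, start the second copy from the uniform law, which is stationary. ∎

## B The Chain Game

The game has $\ell$ types, dimension $n$, $\tau$ rounds and memory $b$. A Haar matrix $A\in\mathrm O(n)$ is hidden from a randomized player.

In each round, the player discards vectors so that it holds at most $b-1$. It then passes, or names a type $j\in\{1,\dots,\ell\}$. In the latter case, a fresh vector $g\sim N(0,I_n)$ of type $j$ joins its holdings. The player is told only:

- $\|g\|^2$;
- $\langle g,g'\rangle$ for each held $g'$ whose type differs from $j$ by at most one;
- $g$ if $j=1$, and $Ag$ if $j=\ell$.

At the end, the list $X$ of held vectors is *disclosed*: the player is told $X$ and $AX$. Its *view* consists of its random seed and everything it was told.

Given the view, draw $A'$ from Haar measure subject to $A'X=AX$. The *leakage* is the total variation distance between the laws of $(\text{view},A)$ and $(\text{view},A')$.

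For large $T$, define

$$r=\Big\lceil\sqrt{\log T/\log\log T}\Big\rceil,\qquad N=\lceil(T+1)^{1/r}\rceil,\qquad k=\lceil4r\log T\rceil,\qquad \Psi=e^{\sqrt{\log T\log\log T}}.$$

Then $r\le N\le4\Psi$, $k\le\log^2T$, $k^r\le\Psi^3$ and $T+1\le N^r\le T^2$.

**Proposition 12.** *There is an absolute constant $C_0$ such that the following holds for all sufficiently large $T$. If $C_0Nb\log T\le m\le T$, then every player in the game with $k^r$ types, dimension $m$, $N^r$ rounds and memory $b$ has leakage at most $1/T$.*

*Proof.* Let $e_h$ be the supremum of the leakage with $k^h$ types, $N^h$ rounds and dimension $n\in[m-(r-h)Nb,\ m]$. All dimensions below are at least $m/2$. We have $e_0=0$, because a single vector is always disclosed. We now bound $e_h$ in terms of $e_{h-1}$.

**Step 1: splitting the game.** Write $A=A_k\cdots A_1$ with independent Haar factors, and put $F_0=I$ and $F_i=A_i\cdots A_1$. Split the types into $k$ consecutive segments of length $k^{h-1}$. Split the rounds into $N$ windows of length $N^{h-1}$.

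For a vector $g$ in segment $i$, call $F_{i-1}g$ its *local coordinates*. These are fresh standard Gaussian vectors, independent of the factors. Enlarge the view by revealing:

- $F_{i-1}g$ if $g$ has the first type of segment $i$, and $F_ig$ if it has the last;
- at the end of each window, the pair $(F_{i-1}g,F_ig)$ for every held vector $g$ of segment $i$, which we call disclosing $g$;
- the projection of each new local vector of segment $i$ onto the span $E_i$ of the local vectors previously disclosed in that segment.

Inner products across a boundary between segments are determined by the first item. Vectors held from earlier windows have local coordinates in $E_i$, where $A_i$ is known.

Therefore, within a window, the remaining information about segment $i$ is that of a chain game in $E_i^\perp$. This game has $k^{h-1}$ types, $N^{h-1}$ rounds and dimension at least $n-Nb$. Its hidden map is the restriction of $A_i$ to $E_i^\perp$.

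**Step 2: an ideal process.** In the ideal process, at the end of every window, redraw each $A_i$ independently from Haar measure subject to its disclosed pairs. Held vectors keep their local coordinates.

Suppose a window starts with the factors having this product law given the view. For segment $i$, regard the other segments and the projections onto $E_i$ as part of the player's seed. By the definition of $e_{h-1}$, redrawing $A_i$ at the end of the window changes the joint law of the view and all factors by at most $e_{h-1}$.

At a window boundary, the view and the factors determine the law of the future. Summing over segments and windows, the real and ideal laws of $(\text{enlarged view},A_1,\dots,A_k)$ are within

$$\eta=Nk\,e_{h-1}.$$

**Step 3: the product is hidden.** Work in the ideal process, conditionally on its final view. Let $D_i$ index the disclosed vectors of segment $i$, so that $\sum_i|D_i|\le Nb$. For $t\in D_i$, define $g_t$ as $F_{i-1}^{-1}$ applied to its local coordinates. In the real process this is the original vector.

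Let $\mathcal G$ be the event that the vectors $g_t/\sqrt n$, $t\in\bigcup_i D_i$, have Gram matrix within $1/20$ of the identity. By Lemma 9 and Step 2, $\mathcal G$ fails with probability at most $\eta+e^{-cm}$.

To *track* $t$ is to reveal $F_0g_t,\dots,F_kg_t$. This can be done by successively evaluating single factors, or their inverses, at known vectors. After tracking, the factors thus remain independent and Haar subject to their known values.

First track the vectors held at the end, which reveals $X$ and $AX$. Then track the remaining elements of $D_1$ one at a time. Consider one such element $t$. Let $W$ be the span of the vectors tracked so far, and let $x$ be the normalized component of $g_t$ orthogonal to $W$. If that component is zero, skip $t$. The vector $x$ is determined by the view and $X$.

Let $U_i$ be the projection onto $W^\perp$ of the span of the untracked vectors of $D_i$. The subspaces $F_{i-1}U_i$ and $F_iU_i$ are known. The factor $A_i$ restricts to a Haar isometry from $(F_{i-1}W)^\perp$ to $(F_iW)^\perp$, subject only to its known values on $F_{i-1}U_i$.

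The number $\|P_{U_{i+1}}P_{U_i}\|$ is also known, since $F_iU_i$ and $F_iU_{i+1}$ are both known. On $\mathcal G$ it is at most $(1/20)/(19/20)<1/8$, by the observation after Lemma 9.

Whenever all these numbers are at most $1/8$, identify the spaces $(F_iW)^\perp$ through fixed isometries that obey the constraints. Lemma 11 then shows that the conditional law of $Ax$ is within $32\sqrt m\,4^{-k}+ke^{-cm}$ of the uniform law on the unit sphere of $(AW)^\perp$.

Once all of $D_1$ is tracked, every constraint on $A_1$ lies in the tracked span. So $A_1$, and hence $A$, is exactly Haar on the orthogonal complement of that span.

There are at most $Nb\le m$ tracking steps. The chain rule for total variation bounds the ideal leakage by the sum of their expected errors. Conditioning on the intermediate values $F_ig_t$ can only increase those errors, by convexity. The ideal leakage is therefore at most

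$$m\big(\eta+(k+1)e^{-cm}+32\sqrt m\,4^{-k}\big).$$

**Step 4: solving the recursion.** Returning to the real process costs at most $2\eta$. For large $T$ we obtain

$$e_h\le T^2\big(e_{h-1}+e^{-cm}+4^{-k}\big).$$

Our choice of $k$ gives $4^{-k}\le T^{-5r}$. Since $m\ge C_0r\log T$, we also have $e^{-cm}\le T^{-5r}$ when $C_0$ is large. Hence $e_r\le2rT^{-3r}\le1/T$. ∎

## C Proof of Theorem 1

Put $B=\lfloor\varepsilon^{-1}\Psi^{-11}\rfloor$. We may assume $B\ge1$. Let $L=2k^r$ and $m=\lfloor c_1/(\varepsilon L^3)\rfloor$, where the constant $c_1>0$ is chosen in Sec. C.3. Since $L^3\le8\Psi^9$ and $N\le4\Psi$, for large $T$ we have

$$C_0N(B+1)\log T\le m\le T.$$

### C.1 Two distributions

The feature space is $\mathbb Re\oplus(\mathbb R^m)^{L+1}$, where $e$ is a unit vector. Write $[x]_j$ for the vector $x$ placed in block $j\in\{0,\dots,L\}$. Fix a unit vector $u\in\mathbb R^m$, and let $\theta$ be uniform on the unit sphere of $\mathbb R^m$. Then $\mu:=\mathbb E|\langle\theta,u\rangle|\ge\sqrt{2/(\pi m)}$.

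Choose parameters as follows.

- For the Hinge loss, take $y_0=y_1=1$, $a^2=(1+\lambda)/2$, $p=\frac12\min(\lambda/a^2,\,1-\lambda/a^2)$ and $\mathbf w_0=e/a$.
- For the other losses, take $y_0=\rho$, $y_1=1+\rho$, $a=0$, $p=1/4$ and $\mathbf w_0=0$.

Put $\kappa^2=(1-a^2)/2$ and $q=p\mu/(2L)$. For $\sigma=\pm1$, define $\mathbb P_\sigma$ by the following table.

| Example | Probability | Feature vector | Label |
|---|---|---|---|
| anchor | $1-p-q$ | $ae$ | $y_0$ |
| link of type $j=1,\dots,L$ | $p/L$ each | $ae+\kappa([\theta]_{j-1}-[\theta]_j)$ | $y_0$ |
| probe | $q$ | $\phi_\sigma=\kappa([u]_0-\sigma[u]_L)$ | $y_1$ |

All feature vectors have norm at most one, and the anchor has probability at least $1/2$. The distribution in the theorem is $\mathbb P_+$.

### C.2 Their optima

Define

$$v=\frac1{\sqrt{L+1}}\sum_{j=0}^L[u]_j,\qquad t=\frac{2q\kappa}{\lambda\sqrt{L+1}}.$$

We claim that $\mathbf w^*=\mathbf w_0$ under $\mathbb P_+$, and $\mathbf w^*=\mathbf w_0+tv$ under $\mathbb P_-$.

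The vector $v$ is orthogonal to the anchor and to every link. At both candidates, these examples therefore sit at a kink whose subdifferential contains $[-1,0]$. For large $T$ the probe has prediction in $[0,1)$, so its slope is $-1$ and it contributes $-q\phi_\sigma$ to the subgradient.

On a link of type $j$, choose the slope $-\frac12(1-\varphi_j\operatorname{sign}\langle\theta,u\rangle)$, where $|\varphi_j|\le1$. The links then contribute

$$-\frac{pa}2e+q\kappa\sum_{j=1}^L\varphi_j\big([u]_{j-1}-[u]_j\big).$$

With $\varphi_j=1$, the second term equals $q\phi_+$. With $\varphi_j=1-2j/(L+1)$, it equals $q\phi_--\lambda tv$. In both cases all block components of the subgradient of $f$ cancel.

For the Hinge loss, give the anchor the slope $-(\lambda/a^2-p/2)/(1-p-q)$. This lies in $[-1,0]$ and cancels the $e$ component. For the other losses that component is already zero. The claim follows, and with it part 1 of the theorem.

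### C.3 Small models fail under $\mathbb P_-$

By rotation invariance, we may regard $u$ as the direction of one more Gaussian vector. Lemma 9 then shows that, with probability at least $1-e^{-cm}$, the vector $u$ has squared distance at least $1/2$ from the span of any $B$ sampled directions $\theta$.

On this event, let $V_1$ be spanned by $e$ and any $B$ sampled links, and put $V=V_1+\mathbb R\phi_-$. Looking at block 0 gives $\operatorname{dist}(\phi_-,V_1)^2\ge\kappa^2/2$. Since $v\perp V_1$,

$$\|P_Vv\|^2=\frac{\langle v,\phi_-\rangle^2}{\operatorname{dist}(\phi_-,V_1)^2}\le\frac8{L+1}\le\frac12 .$$

As $\mathbf w_0\in V$, every $\mathbf w\in V$ satisfies

$$\Delta(\mathbf w)\ge\frac\lambda2\|\mathbf w-\mathbf w^*\|^2\ge\frac{\lambda t^2}4\ge\frac{c_2}{mL^3}$$

for a constant $c_2>0$. Choose $c_1=c_2/16$, so that the last quantity is at least $16\varepsilon$. Markov's inequality shows that every $\varepsilon$-accurate learner has

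$$\mathbb P_-(M\le B)\le1/16+e^{-cm}.\tag{3}$$

### C.4 Small learners cannot distinguish the distributions

Stop the learner as soon as it tries to store more than $B$ examples. We simulate it by a player of two chain games with hidden matrices $A_1,A_2$. Each game has dimension $m$, $k^r$ types and memory $B+1$. The first supplies links of types $1,\dots,L/2$, and the second supplies the remaining links. The player draws the kind of each example itself.

Take $(A_1,A_2)=(R,\sigma R^{-1})$ for any orthogonal $R$. For a vector $g$ from the first game, put $\theta=g/\|g\|$. For a vector $g$ from the second, put $\theta=R^{-1}g/\|g\|$. These directions are i.i.d. uniform.

The player can compute every required kernel value without knowing $R$ or $\sigma$:

- Between links of equal or adjacent types in one game, it uses the reported inner products.
- Between types $L/2$ and $L/2+1$, it uses the reported vectors, which give $R\theta$ for both.
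- Between the probe and a link of type 1 or $L$, it uses the reported vectors, which give $\theta$ and $\sigma\theta$ respectively.
- All remaining kernel values are constants.

The simulated learner thus has exactly its law under $\mathbb P_\sigma$. After at most $T$ rounds the player discards everything, so both disclosures are empty.

Let $Q_{R,R'}$ be the law of the player's view for fixed matrices $R,R'$. A bullet in place of a matrix denotes a Haar draw, and $Q=Q_{\bullet,\bullet}$. Treating the other game as part of the seed, Proposition 12 gives, for Haar $R$,

$$\mathbb E\,\mathrm{TV}(Q_{R,\bullet},Q)\le1/T,\qquad\mathbb E\,\mathrm{TV}(Q_{\bullet,R},Q)\le1/T.$$

The two games use independent randomness. The likelihood of a view is therefore a product of one factor for each game and a factor for the player. If $x$ and $y$ are the likelihood ratios of $Q_{R,\bullet}$ and $Q_{\bullet,R'}$ with respect to $Q$, then that of $Q_{R,R'}$ is $xy$, almost surely under $Q$. Since $(1-xy)_+\le(1-x)_++(1-y)_+$,

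$$\mathrm{TV}(Q_{R,R'},Q)\le\mathrm{TV}(Q_{R,\bullet},Q)+\mathrm{TV}(Q_{\bullet,R'},Q).$$

Set $R'=\sigma R^{-1}$ and average over Haar $R$. For either sign, the stopped learner's law is within $2/T$ of the law obtained by simulating it under $Q$. With (3), this gives

$$\mathbb P_+(M\le B)\le1/16+e^{-cm}+4/T\le1/4 .$$

This proves Thm. 1. Corollary 2 follows by substitution. ∎

## D Proof of Theorem 5

For a subspace $V$, write $\Sigma_V=P_{V^\perp}\Sigma P_{V^\perp}$. Let $h=\|\Sigma_{V}\|_F^2$ when $V$ is the span of the pilot.

**Lemma 13.** *The pilot satisfies*
$$\mathbb Eh\le\frac1{t_0},\qquad\mathbb E\frac h{b+1}\le\frac2{t_0^2},\qquad\mathbb Eb\le\log_2\det(I+4t_0\Sigma).$$

*Proof.* After $s$ examples, let $b_s$ be the pilot size. Let $a_s$ and $h_s$ be the trace and squared Frobenius norm of its residual operator. Both are nonincreasing, and $a_0\le1$. Given the past, the next example is kept with probability $a_s$.

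Let $r(x)$ be the component of $\Phi(x)$ orthogonal to the current span. Keeping $x$ lowers the trace by $\mathbb E_{x'}\langle r(x),r(x')\rangle^2/\|r(x)\|^2$, and it happens with probability $\|r(x)\|^2$. Hence $\mathbb E[a_{s+1}\mid\text{past}]=a_s-h_s$. Summing over $s$ proves the first bound.

Put $Y_s=a_s/(b_s+1)$. From $a_{s+1}\le a_s$ we get $\mathbb E[Y_{s+1}\mid\text{past}]\le Y_s-Y_s^2/2$. Jensen's inequality then yields $\mathbb EY_s\le2/s$. From $b_{s+1}\ge b_s$ we also get

$$\mathbb EY_{s+1}\le\mathbb EY_s-\mathbb E[h_s/(b_s+1)].$$

Summing over $t_0\le s<2t_0$ and using monotonicity proves the second bound.

Finally, condition on the $2t_0$ inputs, with Gram matrix $\mathbf K$. The probability of keeping exactly the set $S$ is at most the product of its successive squared distances, which is $\det\mathbf K_S$. Thus

$$\mathbb E[2^b\mid\text{inputs}]\le\det(I+2\mathbf K)=\det\Big(I+2\sum_s\Phi(x_s)\otimes\Phi(x_s)\Big).$$

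Jensen's inequality and the concavity of $\log\det$ prove the third bound. ∎

This establishes part 2. For large $T$, Alg. 1 reads at most $2t_0+3nJ+\lceil T/4\rceil\le T$ examples, and $n\ge2b+2$. For the analysis, imagine that all $J$ levels are run. We write $\lesssim$ for inequality up to a constant.

**The statistic.** Fix a level, and condition on the pilot, $V$ and $\tilde{\mathbf w}$. Put $Z=\|\mathbb E\xi\|^2$, so that $\mathbb EU=Z$.

The covariance $\Gamma$ of $\xi$ is bounded by a constant multiple of $\Sigma_V$. Since $V$ contains the pilot, $\|\Gamma\|\le\|\Gamma\|_F\lesssim\sqrt h$. One block has variance

$$\frac{2\langle\mathbb E\xi,\Gamma\,\mathbb E\xi\rangle}{b+1}+\frac{\|\Gamma\|_F^2}{(b+1)^2}.$$

There are at least $n/(4b+4)$ blocks. Therefore

$$\operatorname{Var}U\lesssim\nu\,(Z+\varepsilon),\qquad\nu:=\frac{\sqrt h}n+\frac h{n(b+1)\varepsilon}.\tag{4}$$

Lemma 13 and the choice of $t_0$ give $\mathbb E\nu\lesssim\varepsilon/J$.

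**Relation to the error.** The gradient $\nabla f(\mathbf w_V)$ is orthogonal to $V$. It equals $\mathbb E\xi$ with $\tilde{\mathbf w}$ replaced by $\mathbf w_V$. By Cauchy–Schwarz and smoothness,

$$\omega:=\|\mathbb E\xi-\nabla f(\mathbf w_V)\|^2\le\Lambda^2\sqrt h\,\|\tilde{\mathbf w}-\mathbf w_V\|^2 .$$

By (2), $\mathbb E\omega\lesssim\mathbb E\nu\lesssim\varepsilon/J$.

Since $f$ is $\lambda$-strongly convex and $(\lambda+\Lambda)$-smooth, we have $2\lambda\Delta_V\le\|\nabla f(\mathbf w_V)\|^2\le2(\lambda+\Lambda)\Delta_V$. Consequently,

$$\Delta_V\le(Z+\omega)/\lambda,\qquad Z\le4(\lambda+\Lambda)\Delta_V+2\omega.\tag{5}$$

**Accuracy.** Let $\varepsilon'=10(\lambda+\Lambda)\varepsilon$. If $Z\ge2\varepsilon'$, then (4) and Chebyshev's inequality show that the level is accepted with conditional probability $O(\nu/Z)$. Hence

$$\mathbb E\big[Z\,\mathbf 1\{\text{accepted},\ Z\ge2\varepsilon'\}\big]\lesssim\varepsilon/J .$$

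Sum over the $J$ levels and use (5). The accepted subspace contributes expected error $O(\varepsilon)$. By (2), the final SGD run adds $O(\varepsilon)$, whether or not a level was accepted. This proves part 1.

**Memory.** Suppose $\Delta_{\operatorname{span}\mathcal D_B}\le\varepsilon$, so that $\Delta_V\le\varepsilon$ at level $B$. By (5), $Z\le\varepsilon'/2$ unless $\omega>(\lambda+\Lambda)\varepsilon/2$. The latter event has probability $O(1/J)$.

When $Z\le\varepsilon'/2$, (4) bounds the conditional probability of rejection by $O(\nu/\varepsilon)$, whose expectation is $O(1/J)$. Outside these events the algorithm stops by level $B$. Until then it holds only the pilot, at most $B$ dictionary points, and $b+1$ test points. This proves part 3. ∎

## E Proof of Theorem 7

Let $B=\lfloor c/(\varepsilon\sqrt{T\log T})\rfloor$, and assume $B\ge1$. Put $m=\lceil CB\log T\rceil$ and $\delta^2=C_1\varepsilon$, with $C$ and $C_1$ large constants. For large $T$ we have $\delta^2B\le1/4$.

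Let $\theta$ be uniform on the unit sphere of $\mathbb R^m$, and let $y$ be an independent uniform sign. Define

$$\Phi=(\theta,\delta s)/\sqrt2,\qquad s=1\ \text{ under }\mathbb P_0,\qquad s=y\ \text{ under }\mathbb P_1 .$$

For both losses, $l'(0,y)$ is a nonzero constant times $y$. Under $\mathbb P_0$, therefore, $\nabla f(0)=0$ and $\mathbf w^*=0$. Under $\mathbb P_1$, the symmetry $\theta\mapsto-\theta$ places $\mathbf w^*$ on the last axis, and

$$\|\mathbf w^*\|\ge\|\nabla f(0)\|/(\lambda+\Lambda)\gtrsim\delta.$$

By Lemma 9, except with probability $o(1)$, any $B$ sampled directions have Gram matrix at least $0.9I$. In any combination of $B$ examples, the last coordinate is then no larger than the norm of the remaining coordinates, because $\delta^2B\le1/4$.

Such a combination satisfies $\|\mathbf w-\mathbf w^*\|^2\ge\|\mathbf w^*\|^2/2$ under $\mathbb P_1$. Its error is at least $16\varepsilon$ when $C_1$ is large. Hence an $\varepsilon$-accurate learner has $\mathbb P_1(M\le B)\le1/16+o(1)$.

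Stop the learner when it exceeds memory $B$, or when its stored kernel matrix $\mathbf K_S$ violates $2\mathbf K_S\succeq\frac34I$. Stopping for the second reason has probability $o(1)$ under both distributions.

Before stopping, the stored directions have Gram matrix $G=2\mathbf K_S-\delta^2s_Ss_S^\top$. Under either hypothesis this matrix is determined by the observations, and $G\succeq I/2$. Given the past and $y_t$, twice the next row of kernel values has the law of

$$\delta^2s_ts_S+G^{1/2}\zeta.$$

Between the two hypotheses, the squared distance of the centers is at most $4\delta^4B$. The squared Frobenius distance of the matrices is at most $4\delta^4B^2$. By Lemma 10, each round has conditional squared Hellinger distance at most $8\delta^4Bm$.

The stopped views thus satisfy $H^2\le8T\delta^4Bm=O(c^2)$. For small enough $c$, their total variation distance is at most $1/16$. It follows that $\mathbb P_0(M\le B)\le1/8+o(1)\le1/4$. ∎
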